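# ONE-WAY SEQUENCES NEED LONG STRINGS: LOWER BOUNDS FOR BLUM'S SEQUENCES, PUNCTURED KEYS, AND DISTRIBUTED POINT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum separated distribution-free from mistake-bound learning by building a sequence of $N$ strings in which one can jump forward any distance but cannot take one step back. For security $2^\lambda$ his strings have about $\lambda\log N$ bits, one seed for each level of a Goldreich–Goldwasser–Micali tree. The standard keys for puncturable pseudorandom functions and distributed point functions have the same length for the same reason.

This paper shows that such lengths are nearly unavoidable for constructions from a random oracle. If a jump makes $t$ oracle queries, the strings need $\Omega(\lambda\log N/\log(t\lambda))$ bits, for $N$ ranging from a fixed power of $t\lambda$ up to $2^{\Omega(\lambda)}$. This is tight for $t\ge\lambda^3$. The same lower bound holds for puncturable functions and for two-party distributed point functions with long outputs. Thus on $\lambda$-bit inputs their keys need $\Omega(\lambda^2/\log\lambda)$ bits if evaluation takes polynomial time. No structure is assumed of the keys, which may depend arbitrarily on the whole oracle. For puncturable functions on polynomial-size domains that make at most $\lambda^{1-\Omega(1)}$ oracle calls, we obtain the tight bound $\Omega(\lambda\log N)$.

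The main tool is an entropy inequality. Two parties who hold $L$ bits of advice about a random oracle, and who never privately read the same point of it, can jointly announce only $O(L)$ unpredictable bits.

**Key words.** One-way sequences, random oracles, puncturable pseudorandom functions, distributed point functions, lower bounds

**AMS subject classifications.** 68Q17, 68Q32, 94A60

## 1. Introduction.

Blum [6] proved that if one-way functions exist, then some concept class over $\{0,1\}^n$ is efficiently learnable from random examples but not with a polynomial mistake bound. His proof introduced an object now called a *one-way sequence*. From any string $\sigma_i$ of the sequence one can quickly compute any later string, however distant, but no earlier string. The object has since been used to separate online learning from private learning [11], from replicable learning [17], and from learning to sample [18].

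Blum obtains his sequence from the tree of Goldreich, Goldwasser, and Micali (GGM) [15]. The string $\sigma_i$ lists the seeds that hang to the right of the path to leaf $i$. With $N$ leaves and security $2^\lambda$ this takes order $\lambda\log N$ bits. Consequently, over $\{0,1\}^n$, the length and the security of his sequence are only $2^{O(\sqrt n)}$, even if the underlying generator is ideal. A chain of hash values has $O(\lambda)$-bit strings but allows no fast jumps. Can short strings and fast jumps be had together?

The same question arises in cryptography. Sequences of this kind are used for key updating and for forward security with fast-forwarding [2, 12]. A key that evaluates a pseudorandom function on an interval, or everywhere except at one point, is again a list of GGM seeds [7, 10, 19]. Distributed point functions [14] have keys of length $O(\lambda\log N)$ by a tree construction of Boyle, Gilboa, and Ishai [8], which has resisted asymptotic improvement (see [9]). In each case one would like length $O(\lambda+\log N)$.

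We know of no earlier result that excludes this for general black-box constructions of any of these objects. The lower bounds of [13], and the recent ones for pseudorandom functions [1, 4], concern the calls made to a primitive. Logarithmic lower bounds for related key-management tasks have been proved in symbolic models [5, 20], where keys are indivisible and may be combined only by listed operations.

In this paper we prove the lower bound $\Omega(\lambda\log N/\log(t\lambda))$ for all of these objects in the random oracle model, where $t$ is the number of queries in one jump or evaluation. A construction may split, encode, and combine its secrets in any way. For one-way sequences the bound is tight. In particular, the best simultaneous length and security of a sequence over $\{0,1\}^n$ with polynomial-time jumps is $2^{\Theta(\sqrt{n\log n})}$, so Blum's square root is inherent. For punctured keys and distributed point functions, the tree constructions are optimal within a factor $O(\log\lambda)$. A second argument removes that factor for punctured keys when the domain and the number of oracle calls are small.

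The idea of the proof is as follows. Alice can compute all of the values $y_1,\dots,y_N$ but does not know an index $\alpha$. Bob can compute $y_j$ for $j>\alpha$ but cannot compute $y_\alpha$. A learner, Eve, is repeatedly corrected at the largest index she cannot predict. Alice and Bob both start to evaluate there. They tell Eve the first secret oracle query they turn out to share, or the value itself if they share none.

Each shared query is a surprise of $\Omega(\lambda)$ bits for Eve, and our entropy inequality bounds her total surprise by a constant times the key length. So short keys mean few shared queries. But either party can point to a shared query using only $O(\log(t\lambda))$ bits. If there are few of them, either party can guess the pointers and replay the whole conversation alone. At the end, either Eve can predict $y_\alpha$, and then so can Bob, or she first fails at $\alpha$, and then Alice can locate $\alpha$.

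Between corrections Eve reads all the oracle points that are likely to matter. This device is due to Impagliazzo and Rudich [16] and Barak and Mahmoody [3]. Treating keys as arbitrary advice about the oracle follows the auxiliary-input model of Unruh [22]. The new ingredients are the entropy inequality and the two-sided replay.

## 2. Notation, definitions, and background.

We write $[N]=\{1,\dots,N\}$. Logarithms are to base 2, and $H$ and $I$ denote Shannon entropy and mutual information. All random variables have finite range.

A *random oracle* is a uniformly random function $\mathcal O:X\to\{-1,1\}$ on a finite set $X$ of *points*. A call to an oracle with $w$-bit answers counts as $w$ queries. Algorithms have access to $\mathcal O$ and are limited only in their number of queries. This is the usual setting for black-box lower bounds: the oracle supplies ideal generators and hash functions, and it is the only source of hardness.

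**DEFINITION 1.** *An $(N,n,t,\lambda)$ one-way sequence consists of strings $\sigma_1,\dots,\sigma_{N+1}\in\{0,1\}^n$, jointly distributed with $\mathcal O$, with two properties.*

(i) *Some deterministic algorithm, given $i$, $\sigma_i$, and $j>i$, outputs $\sigma_j$ using at most $t$ queries.*

(ii) *For each $i\in[N]$, no algorithm that is given $\sigma_{i+1}$ and makes at most $2^\lambda$ queries outputs $\sigma_i$ with probability greater than $2^{-\lambda}$.*

We prove the lower bound for a weaker object, which each of the others provides.

**DEFINITION 2.** *An $(N,\ell,t,\lambda)$ cut scheme consists of deterministic algorithms $A$ and $B$, each making at most $t$ queries, and random variables $\alpha,r,a,k$ jointly distributed with $\mathcal O$. Here $\alpha\in[N]$, the keys $a$ and $k$ lie in $\{0,1\}^\ell$, and $r$ is a string of any length that is independent of $\mathcal O$. Writing $y_j=A(r,a,j)$ for $j\in[N]$, we require the following.*

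(i) *With probability at least $7/8$, we have $B(\alpha,k,j)=y_j$ for all $j>\alpha$.*

(ii) *No algorithm that is given $(r,a)$ and makes at most $2^\lambda$ queries outputs $\alpha$ with probability greater than $N^{-1/2}$.*

(iii) *No algorithm that is given $(\alpha,k)$ and makes at most $2^\lambda$ queries outputs $y_\alpha$ with probability greater than $N^{-1000}$.*

Nothing is required of the way the keys are generated. A one-way sequence with $N^{1000}\le2^\lambda$ gives a cut scheme with $\ell=n$: choose $\alpha$ uniformly, let $r$ be empty, and put $a=\sigma_1$, $k=\sigma_{\alpha+1}$, and $y_j=\sigma_j$.

Besides the chain rule, we use three standard facts. First, $H(Z)\le \mathbf E\log(1/P(Z))$ for every probability distribution $P$. Second, a $\pm1$ variable with mean $\mu$ has entropy at least $1-\mu^2$. Third, $\cosh x\le e^{x^2/2}$. We make no effort to optimize constants, and we fix $C=10^4$.

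## 3. The length of the strings in a one-way sequence.

We begin with the upper bound. It is Blum's construction carried out on an unbalanced tree, a standard way of trading time for space.

**THEOREM 3.1.** *Let $\lambda$ be sufficiently large, and let $b\ge2$ and $d\ge1$ satisfy $db\le2^{\lambda/2}$. There is a $(b^d-1,\ O(\lambda d),\ 6\lambda db,\ \lambda)$ one-way sequence.*

*Proof.* Use the oracle to define a random function $G:\{0,1\}^{3\lambda}\to\{0,1\}^{6\lambda}$. Label the empty word with a random seed. If the word $v$ has label $K_v$, let $K_{v0}$ and $K_{v1}$ be the two halves of $G(K_v)$.

In this proof we number the strings from 0. For $i$ with base-$b$ digits $i_1,\dots,i_d$, put
$$u(i)=1^{i_1}0\,1^{i_2}0\cdots1^{i_d}0,\qquad v_h(i)=1^{i_1}0\cdots1^{i_{h-1}}0\,1^{i_h+1}\quad(h\in[d]).$$
The string $\sigma_i$ consists of the labels of $u(i),v_1(i),\dots,v_d(i)$.

Suppose $j>i$, and let $h$ be the first digit at which they differ. Then $v_g(j)=v_g(i)$ for $g<h$, and $u(j)$ extends $v_h(i)$. Walking from $v_h(i)$ down to $u(j)$ takes at most $db$ calls to $G$ and yields the remaining labels of $\sigma_j$.

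For security, note that each word used in $\sigma_{i+1}$ branches off the path to $u(i)$. So $\sigma_{i+1}$ can be computed from the labels of the siblings of that path with at most $(d+1)db\le2^\lambda$ calls. It therefore suffices to consider an adversary that receives the sibling labels, makes $2^{\lambda+1}$ calls, and tries to output $K_{u(i)}$.

Choose the path labels and the sibling labels independently, and program a random function accordingly. This reproduces the true experiment unless two path labels coincide. With the unprogrammed function, the adversary's behavior is independent of the path labels, and the two runs agree until it asks about a path label. Its success probability is thus at most
$$\big((2^{\lambda+1}+1)(db+1)+(db+1)^2\big)2^{-3\lambda}\le2^{-\lambda}.\qquad\square$$

Our main theorem is the matching lower bound.

**THEOREM 3.2.** *Let $\lambda\ge2$, $t\ge1$, and $(t\lambda)^C\le N\le2^{\lambda/C}$. Every $(N,\ell,t,\lambda)$ cut scheme has*
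$$\ell\ \ge\ \frac{\lambda\log N}{C\log(t\lambda)}.$$

**COROLLARY 3.3.** *For parameters as in Theorem 3.2 with $t\ge\lambda^3$, the least $n$ for which an $(N,n,t,\lambda)$ one-way sequence exists is $\Theta(\lambda\log N/\log t)$. For every fixed $c\ge2$, the largest value of $\min(N,2^\lambda)$ over one-way sequences in $\{0,1\}^n$ with $t=n^c$ is $2^{\Theta(\sqrt{n\log n})}$.*

*Proof.* The lower bound on $n$ is Theorem 3.2. For the upper bound, apply Theorem 3.1 with $b=\lfloor t/(6\lambda^2)\rfloor$ and $d=\lceil\log(N+1)/\log b\rceil$.

For the second statement, Theorem 3.1 with $b=\lambda$ and $d=\lceil(\lambda+1)/\log\lambda\rceil$ gives $N\ge2^\lambda$, strings of length $O(\lambda^2/\log\lambda)$, and $t=O(\lambda^3)$. Conversely, suppose $\min(N,2^\lambda)\ge2^\kappa$ with $\kappa\ge\sqrt n$. Guessing shows that $\kappa\le n$. Keep the first $\lfloor2^{\kappa/C}\rfloor$ steps and apply Theorem 3.2 with $\kappa$ in place of $\lambda$. This gives $n=\Omega(\kappa^2/\log n)$. $\square$

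To prove Theorem 3.2 we need a lemma about conversations among three deterministic parties. Alice has input $(r,s)$, Bob has input $s$, and Eve has no input. They build a *transcript* whose entries are *messages* and *public reads* $(x,\mathcal O(x))$.

At each step Eve looks at the transcript. She either names a point not yet publicly read, which is then publicly read, or calls for a message. At a call, Alice and Bob each adaptively make some *private reads* of points not yet publicly read, and each proposes a message. Each sees only his or her own input and private reads, together with the transcript. Alice's proposal is appended. The message "stop" ends the run.

*Alice's solo run* is this process with Bob absent. *Bob's solo run* is the process with Alice absent and his proposals appended instead. We require all these runs to end within a bounded number of steps, on all inputs and oracles.

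A run is *clean* if Alice and Bob propose the same message at every call and no point is privately read by both. In that case both solo runs give the same transcript as the joint run. When $(r,s,\mathcal O)$ is random, the *surprise* of a message is minus the logarithm of its conditional probability given the transcript before it.

**LEMMA 3.4.** *Let $r$ and $s$ be jointly distributed with a random oracle $\mathcal O$, where $r$ is independent of $\mathcal O$ and $s$ takes at most $2^L$ values. If the run on $(r,s,\mathcal O)$ is always clean, then the expected total surprise of its messages is at most $15L$.*

The bound does not depend on the number of messages or on the number of reads.

*Proof of Theorem 3.2 (assuming Lemma 3.4).* We may assume $\ell\le\lambda^2$, since otherwise the conclusion holds. Put
$$\nu=\log N,\qquad\varepsilon=2^{-\lambda/2},\qquad\delta=N^{-720},\qquad D=120\ell+\lambda,$$
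$$p=\lceil2D/\lambda\rceil,\qquad q=\lceil D/(720\nu)\rceil,\qquad R=p+q.$$
Since $\lambda\ge C\nu$, we have $p\le q$ and $D/(720\nu)\ge3$. Hence
$$R+1\le\frac{D}{240\nu}\le\lambda^2.\tag{1}$$

Let $M$ be the set of points queried in the $N$ computations $A(r,a,j)$, so that $|M|\le Nt$. Given a partial transcript $\tau$, call a point $x$ *heavy* if it has not been publicly read and $\Pr[x\in M\mid\tau]>\varepsilon$. Eve's *list* for index $j$ is
$$\Lambda_j(\tau)=\{y:\Pr[y_j=y\mid\tau]>\delta\}.$$
It has at most $1/\delta$ elements. The probabilities refer to the procedure below, and are defined by induction on the length of $\tau$. We first describe the procedure as run by a referee who knows $(\alpha,r,a,k,\mathcal O)$.

**Algorithm Correct-Eve**

1. While there is a heavy point, Eve publicly reads the first one.
2. If the event in Definition 2(i) fails, or if $p$ point messages or $q$ value messages have been sent, send "stop".
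3. Let $j$ be the largest index with $y_j\notin\Lambda_j(\tau)$, or 0 if there is none. If $j\le\alpha$, send "stop".
4. Otherwise play a *round* with *pivot* $j$. Alice runs $A(r,a,j)$, and then Bob runs $B(\alpha,k,j)$. Queries to publicly read points are answered from the transcript, and all other queries are private reads.
   - (a) As soon as one party is about to privately read a point $x$ that the other has privately read, in this or an earlier round, abandon both computations without making that read. Send the *point message* $x$.
   - (b) If this never happens, both parties obtain $y_j$. Send the *value message* $(j,y_j)$.
5. Return to step 1.

For example, suppose Alice holds the root of a GGM tree and Bob holds one of Blum's strings. The pivot then moves through Bob's subtrees from right to left, and each point message reveals one of his seeds.

**The procedure is a clean conversation with short advice.** In each round, give each party a *tag*. In case (b) the tag is "none". In case (a) it is a triple $(c,\rho,c')$ with the following meaning: complete $c$ queries of your present computation, and then announce the $c'$th query of your computation in round $\rho$. For the interrupted party this is the query it was about to make. For the other party it is a query already made. By (1) there are at most $(t+1)Rt+1\le(t\lambda)^3$ tags.

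Let $s$ consist of $a$, $k$, $\alpha$, the number of rounds, and the pivot and both tags of each round. There are at most $R$ rounds. From $(r,s)$ and $s$ respectively, Alice and Bob can carry out their parts without the referee. They propose "stop" after the stated number of rounds, or on meeting an instruction that makes no sense. On a transcript of probability zero Eve simply calls for a message. Thus all runs are bounded, and the actual run is clean by construction.

The number of values of $s$ is at most
$$2^{2\ell}N(R+1)\big(N(t\lambda)^6\big)^R\le2^{2\ell}N^{2(R+1)}.$$
By (1) we may take $L=2\ell+2(R+1)\nu\le D/60+D/120=D/40$.

**The procedure often finishes.** Messages are sent only when no point is heavy. A point message $x$ lies in $M$ and has not been publicly read. Its conditional probability is therefore at most $\Pr[x\in M\mid\tau]\le\varepsilon$, and its surprise is at least $\lambda/2$. A value message $(j,y)$ has $y\notin\Lambda_j(\tau)$, so its surprise is at least $720\nu$.

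If $p$ point messages or $q$ value messages are sent, the total surprise is at least $D$. By Lemma 3.4 and Markov's inequality, this has probability at most $15L/D\le3/8$.

Each of Eve's reads is at a new point that lies in $M$ with conditional probability greater than $\varepsilon$. Her expected number of reads is thus at most $Nt/\varepsilon$, and she makes more than $4Nt/\varepsilon$ with probability at most $1/4$.

Call the run *good* if it stops in step 3 and Eve makes at most $4Nt/\varepsilon$ reads. The run is good with probability at least $1-1/8-3/8-1/4=1/4$. Let $\tau^*$ be the transcript just before "stop". In a good run,
$$y_j\in\Lambda_j(\tau^*)\quad\text{for all }j>\alpha.\tag{2}$$

**Either party can replay a good run.** A party's *hint* consists of the number of rounds and, for each round that ends in a point message, the number of that round and that party's tag. The hint contains no pivots. The number of possible hints is at most
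$$(R+1)\big(R(t\lambda)^3+1\big)^p\le(t\lambda)^{6(p+1)}=:K.$$

Given $(r,a)$ and her hint, Alice reconstructs $\tau^*$ as follows. She computes all the $y_j$ and records the queries made in each computation. She then plays Eve's part herself, which she can do because Eve's rule and lists are fixed functions of the transcript. In each round she finds the pivot by comparing the $y_j$ with the lists. Her hint tells her whether the message is $(j,y_j)$ or one of her recorded queries, and if so which one.

Given $(\alpha,k)$ and his hint, Bob does the same. He knows $y_j$ only for $j>\alpha$. This is enough, because the pivot of every round is the *largest* index whose value is missing from its list, and it exceeds $\alpha$.

Cut off either replay after $4Nt/\varepsilon$ of Eve's reads. With any hint it then makes at most $Nt+4Nt\,2^{\lambda/2}\le2^\lambda$ queries.

**There must be many hints.** One of the following two cases holds.

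In the first case, with probability at least $1/8$ the run is good and $y_\alpha\in\Lambda_\alpha(\tau^*)$. Bob guesses a hint uniformly, replays the run, and outputs a uniform element of the resulting list for $\alpha$. He outputs $y_\alpha$ with probability at least $\delta/(8K)$. Definition 2(iii) gives $K\ge N^{280}/8$.

In the second case, with probability at least $1/8$ the run is good and $y_\alpha\notin\Lambda_\alpha(\tau^*)$. Alice guesses a hint uniformly, replays the run, and outputs the largest index whose value is missing from its list. By (2) she outputs $\alpha$ with probability at least $1/(8K)$. Definition 2(ii) gives $K\ge N^{1/2}/8$.

In either case $K\ge N^{1/3}$, and so
$$\frac{240\ell}{\lambda}+4\ \ge\ p+1\ \ge\ \frac{\nu}{18\log(t\lambda)}.$$
Since $\nu\ge C\log(t\lambda)$, the right side is at least 8. Therefore $\ell\ge\lambda\nu/(8640\log(t\lambda))$. $\square$

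We now prove Lemma 3.4. The first step shows that the entropy of the whole transcript exceeds the expected number of public reads by at most $2L$. This would finish the proof if each public read contributed a full bit. It need not, because a message can reveal information about a point that Eve reads later. The second step bounds this loss. A public read is unbiased for a party who has not seen that point, and in a clean run at least one party has not. We exploit this by inclusion and exclusion over three martingales.

*Proof of Lemma 3.4.* Suppose $\varphi\ge0$ satisfies $\mathbf E\,\varphi(r_0,s_0,\mathcal O)\le1$ for all fixed $r_0$ and $s_0$. Since $r$ is independent of $\mathcal O$,
$$\mathbf E\,\varphi(r,s,\mathcal O)\le\sum_{s_0}\mathbf E\,\varphi(r,s_0,\mathcal O)\le2^L.$$
Jensen's inequality then gives
$$\mathbf E\log\varphi(r,s,\mathcal O)\le L.\tag{3}$$

Let $T$ be the complete transcript. For a complete transcript $\tau$ that obeys Eve's rule, let $W(\tau)$ be its set of publicly read points.

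**The entropy of the transcript.** Fix inputs $r_0$ and $s_0$, and let the oracle be uniform. Let $P_A(\tau)$ be the probability that Alice's solo run produces $\tau$, conditioned on the oracle agreeing with the reads in $\tau$. Define $P_B(\tau)$ likewise for Bob. Both $2^{-|W(\tau)|}P_A(\tau)$ and $2^{-|W(\tau)|}P_B(\tau)$ are probability distributions on transcripts, and the second depends only on $s_0$. We claim that
$$\Pr[\text{the run is clean and has transcript }\tau]\le2^{-|W(\tau)|}P_A(\tau)P_B(\tau).\tag{4}$$

To see this, fix the oracle on $W(\tau)$ as $\tau$ prescribes. When fed $\tau$, Alice becomes a decision tree on the remaining points, which accepts if all her proposals agree with $\tau$. Its accepting leaves have total probability $P_A(\tau)$. The same holds for Bob with $P_B(\tau)$. A clean run with transcript $\tau$ reaches a pair of accepting leaves that read disjoint sets of points. Any such pair is reached with probability equal to the product of the two leaf probabilities. Summing over pairs proves (4).

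Let $\varphi$ equal $1/P_B(\tau)$ if the run is clean with transcript $\tau$, and 0 if it is not clean. By (4), its expectation for fixed inputs is at most $\sum_\tau2^{-|W(\tau)|}P_A(\tau)=1$. Return now to the true distribution of $(r,s,\mathcal O)$, with $P_B$ computed from $s$. By (3) we have $\mathbf E\log(1/P_B(T))\le L$. Hence
$$H(T)\le H(s)+H(T\mid s)\le L+\mathbf E\log\frac{2^{|W(T)|}}{P_B(T)}\le\mathbf E|W(T)|+2L.\tag{5}$$

For a public read at $x$, let $z_x=\mathcal O(x)$. Let $\mu_x$ be the mean of $z_x$ given the preceding transcript, under the true distribution. Thus $\mu_x$ is a fixed function of the preceding transcript, which we set to 0 on transcripts of probability zero. Put
$$U=\mathbf E\sum_{x\in W(T)}\mu_x^2=\mathbf E\sum_{x\in W(T)}\mu_xz_x.$$
Let $S$ be the expected total surprise of the messages. By the chain rule, $H(T)\ge S+\mathbf E|W(T)|-U$. Together with (5), this gives
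$$S\le2L+U.\tag{6}$$

**The bias of the public reads.** Let $Y_A$ be the sum of $\mu_xz_x$ over the publicly read points that Alice did not read privately. Let $Y_B$ be the sum over those that Bob did not read privately, and $Y_0$ the sum over those that neither read privately. No point is read privately by both, so
$$\sum_{x\in W(T)}\mu_xz_x=Y_A+Y_B-Y_0.\tag{7}$$

Fix the inputs again, and consider Alice's solo run on a uniform oracle whose values are sampled when first read. When Eve reads a point that Alice has not read, $z_x$ is a fresh uniform sign and $\mu_x$ is already determined. For real $\theta$, the product over these reads of
$$\exp\!\big(\theta\mu_xz_x-\theta^2\mu_x^2/2\big)$$
therefore has expectation at most 1. Take this product as $\varphi$ in (3). Under the true distribution we get
$$\theta\,\mathbf EY_A\le L\ln2+\theta^2U/2.$$

The same argument applied to Bob's solo run bounds $\theta\,\mathbf EY_B$ by the same quantity, because in a clean run his solo run coincides with his part of the joint run. Applied to the joint run, with $-\theta$ in place of $\theta$, it bounds $-\theta\,\mathbf EY_0$ by the same quantity. Adding the three bounds and using (7) gives
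$$\theta U\le3L\ln2+3\theta^2U/2.$$
With $\theta=1/3$ this says $U\le18L\ln2<13L$. By (6), $S\le15L$. $\square$

## 4. Punctured keys and distributed point functions.

A *puncturable function* has a master key $r$, independent of the oracle and of any length, and values $y_j=A(r,j)$ for $j\in[N]$. For each $\alpha$ there is a punctured key $k_\alpha\in\{0,1\}^\ell$, jointly distributed with $(r,\mathcal O)$, such that $B(\alpha,k_\alpha,j)=y_j$ for all $j\ne\alpha$. Here $A$ and $B$ are deterministic. A *threshold-constrained function* requires this equality only for $j>\alpha$.

Either object is *$\lambda$-secure* if, for each $\alpha$, no algorithm that is given $k_\alpha$ and makes at most $2^\lambda$ queries outputs $y_\alpha$ with probability greater than $2^{-\lambda}$. This follows from the usual pseudorandomness requirement when values have more than $\lambda$ bits and the distinguishing advantage is at most $2^{-\lambda-1}$.

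A two-party *distributed point function* with values in a finite abelian group $\mathbb G$ maps $\alpha\in[N]$ and $\beta\in\mathbb G$ to random keys $k_0,k_1\in\{0,1\}^\ell$. Deterministic evaluation algorithms $E_0$ and $E_1$ satisfy
$$E_0(k_0,j)+E_1(k_1,j)=\begin{cases}\beta&\text{if }j=\alpha,\\0&\text{otherwise.}\end{cases}$$
It is *$\lambda$-secure* if no algorithm that is given one of the keys and makes at most $2^\lambda$ queries distinguishes two choices of $(\alpha,\beta)$ with advantage greater than $2^{-\lambda}$.

**COROLLARY 4.1.** *There is an absolute constant $c>0$ such that the following holds. Consider a $\lambda$-secure puncturable function, threshold-constrained function, or distributed point function whose evaluation algorithms make at most $t$ queries, where $t\ge\lambda\ge3$. Let $\kappa=\min(\log N,\lambda)$ in the first two cases and $\kappa=\min(\log N,\lambda,\log|\mathbb G|)$ in the third. If $\log t\le c\kappa$, then*
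$$\ell\ \ge\ \frac{c\,\lambda\kappa}{\log t}.$$

*Proof.* Restrict the domain to its first $N'=\lfloor2^{\kappa/(2C)}\rfloor$ points, and choose $\alpha$ uniformly among them. For small enough $c$, the parameters $(N',\ell,t,\lambda-1)$ satisfy the hypothesis of Theorem 3.2. It remains to exhibit a cut scheme with these parameters.

In the first two cases, let $a$ be constant and put $k=k_\alpha$. Condition (ii) holds because $\alpha$ is independent of $(r,\mathcal O)$. Condition (iii) holds because $2^{-\lambda}\le N'^{-1000}$.

In the third case, choose $\beta$ uniformly, let $r$ be empty, and put $a=k_0$, $k=k_1$, $A=E_0$, and $B=-E_1$. Replacing $k_0$ by a key for a fixed pair shows that its holder finds $\alpha$ with probability at most $1/N'+2^{-\lambda}\le N'^{-1/2}$. A holder of $(\alpha,k_1)$ who finds $y_\alpha$ can find $\beta$ with $t$ more queries. By the same replacement argument, this has probability at most $1/|\mathbb G|+2^{-\lambda}\le N'^{-1000}$. $\square$

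In particular, with $\lambda$-bit inputs, $\Theta(\lambda)$-bit outputs, and polynomial-time evaluation, all three objects need keys of $\Omega(\lambda^2/\log\lambda)$ bits.

The factor $\log t$ cannot be removed for thresholds, by Theorem 3.1. A punctured key must work on both sides of $\alpha$, and on small domains we can use this to remove the factor. For the rest of this section the oracle has $w$-bit answers, where $w$ is arbitrary, and a call counts as one query. In this accounting the GGM construction has $t=\lceil\log N\rceil$.

**THEOREM 4.2.** *Consider a puncturable function on $[N]$, $N\ge2$, in which $A$ and $B$ make at most $t$ queries. Suppose that for each $\alpha$, no algorithm that is given $k_\alpha$ and makes at most $2Nt$ queries outputs $y_\alpha$ with probability greater than $2^{-\lambda}$. Put $\eta=N^2t\log(Nt+1)$. Then*
$$\ell\ \ge\ (\lambda-\eta)\ln N-2\eta.$$

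Suppose $t\le\lambda^{1-\gamma}$ for a constant $\gamma>0$. Restricting to at most $\lambda^{\gamma/3}$ points makes $\eta=o(\lambda)$, and so $\ell=\Omega(\lambda\log\min(N,\lambda))$. For $N$ polynomial in $\lambda$ this matches the GGM construction up to a constant factor.

The proof sorts the secrets by the number of key holders who know them. Each holder must lack about $\lambda$ bits of the secrets that are known to at least $i$ holders. Each such secret is lacked by at most $N-i$ holders, so together they amount to about $\lambda N/(N-i)$ bits. Submodularity lets us add these bounds over $i$. A combinatorial analogue of the theorem is Marx's anti-isolation lemma for directed cuts (see [21]).

*Proof.* We may assume $\lambda\ge\eta$. Generate all the keys $k_1,\dots,k_N$ for the same $r$ and $\mathcal O$. Run $A(r,1),\dots,A(r,N)$, omitting repeated queries. Add dummy queries, enlarging $X$ if necessary, so that there are exactly $m=Nt$ distinct queries $x_1,\dots,x_m$. Their answers $z_1,\dots,z_m$ are uniform, mutually independent, and independent of $r$. Put $Z=(r,z_1,\dots,z_m)$.

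Define *items* $e_p=(x_p,z_p)$ for $p\le m$, and $e_{m+j}=x_{m+j}=y_j$ for $j\in[N]$. Every item is a function of $Z$.

The holder of $k_\alpha$ makes at most $m$ queries in evaluating at all $j\ne\alpha$. Let $\Pi$ record, for each $\alpha$ and each of these queries in turn, the index $p\le m$ for which the query equals $x_p$, or 0 if there is none. Padding with zeros, we see that $\Pi$ has at most $(m+1)^{Nm}=2^\eta$ values.

Let $S_\alpha$ consist of the nonzero indices recorded for $\alpha$, together with $m+j$ for all $j\ne\alpha$. Let $V_i$ be the set of indices that lie in at least $i$ of the sets $S_\alpha$. All these sets are determined by $\Pi$.

For each value $\pi$ of $\Pi$, the function
$$f_\pi(S)=H\big((e_p)_{p\in S}\mid\Pi=\pi\big)-w\,|S\cap[m]|$$
is submodular. Repeatedly replacing two incomparable sets by their union and intersection turns $S_1,\dots,S_N$ into the chain $V_1,\dots,V_N$. Writing $F(S)=\mathbf E f_\Pi(S)$, we obtain
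$$\sum_{i=1}^NF(V_i)\le\sum_{\alpha=1}^NF(S_\alpha).\tag{8}$$

We first bound the right side. Let $\mathcal O'$ be the oracle with its values at $x_1,\dots,x_m$ replaced by fresh ones. It is independent of $Z$, so $I(Z;\mathcal O'\mid\Pi)\le H(\Pi)\le\eta$. From $\Pi$, $\mathcal O'$, $k_\alpha$, and the answers $z_p$ with $p\in S_\alpha\cap[m]$, one can rerun the holder's computations and recover every item indexed by $S_\alpha$. Hence
$$F(S_\alpha)\le\ell+\eta.\tag{9}$$

Now fix $i$. For $p\in V_i$, let $h_p$ be minus the logarithm of the conditional probability of $x_p$, given $\Pi$ and the earlier items indexed by $V_i$. For $p\le m$, those earlier items and $x_p$ are functions of $r,z_1,\dots,z_{p-1}$. Also, no answer has conditional entropy greater than $w$. So the chain rule gives
$$F(V_i)\ \ge\ \mathbf E\sum_{p\in V_i}h_p+\sum_{p=1}^m\big(H(z_p\mid r,z_1,\dots,z_{p-1},\Pi)-w\big)\ \ge\ \mathbf E\sum_{p\in V_i}h_p-\eta.\tag{10}$$
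In particular $F(V_N)\ge-\eta$.

Let $i<N$, so that $m+\alpha\in V_i$ for every $\alpha$. The holder of $k_\alpha$ can attack $y_\alpha$ as follows. He guesses $\Pi$ uniformly and evaluates at all $j\ne\alpha$. He then goes through $V_i$ in increasing order. If $p\in S_\alpha$ he already has $x_p$. Otherwise he samples $x_p$ from its conditional distribution given $\Pi$ and the earlier items. If $p\le m$ he queries $x_p$ to obtain $z_p$.

This attack makes at most $2m$ queries. By Jensen's inequality it recovers all the items of $V_i$, including $y_\alpha$, with probability at least $2^{-\eta-g_\alpha}$, where $g_\alpha=\mathbf E\sum_{p\in V_i\setminus S_\alpha}h_p$. Security therefore forces $g_\alpha\ge\lambda-\eta$.

Each $p\in V_i$ is missing from at most $N-i$ of the sets $S_\alpha$. Summing over $\alpha$ and using (10) gives
$$F(V_i)\ge\frac{N(\lambda-\eta)}{N-i}-\eta.$$
Substituting this and (9) into (8) yields
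$$N(\ell+\eta)\ \ge\ N(\lambda-\eta)\sum_{i=1}^{N-1}\frac1{N-i}-N\eta.$$
The sum is at least $\ln N$, and the theorem follows. $\square$

## 5. Conclusion.

We have determined, up to a constant factor, how long the strings of a one-way sequence built from a random oracle must be. The same proof shows that punctured keys and the keys of distributed point functions cannot have length $O(\lambda+\log N)$, and that the tree constructions are within a logarithmic factor of optimal. Substantially shorter keys would need an assumption with more structure, or a non-black-box use of the generator.

Two cryptographic cases remain open. The first is whether the factor $\log t$ in Corollary 4.1 can be removed for puncturing and for distributed point functions in general. Theorem 4.2 does this only for puncturing, with small domains and few oracle calls. The second is distributed point functions with one-bit outputs. Our proof needs $\Omega(\log N)$ output bits to reach its full strength, because the surprise of a value message must pay for naming its pivot.

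For learning, Corollary 3.3 limits Blum's method rather than the gap between the two models. In his class a single example lets the learner compute everything after it, whereas a distribution-free learner may in general combine many examples and their labels. Our results do not bound the hardness that such classes can achieve in the mistake-bound model.
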